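# The Minimax Generalization Rate of Personalized Federated Learning with Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** The FedOT framework of Farnia, Reisizadeh, Pedarsani and Jadbabaie trains a shared classifier and one transport map per client, with a multi-marginal transport cost as a penalty. Its authors bounded the generalization error and asked whether their bound is tight. We answer this question by determining the minimax rate, up to universal constants, jointly in the number of clients, the local sample size, the penalty weight, the three entropy integrals and the condition number of the true maps. Empirical FedOT does not attain this rate in general. We attain it with a pooled estimator, under which all clients share the statistical cost of the dual potentials. With unrestricted Lipschitz potentials in dimension $d\ge3$ and parametric maps, pooling over $n$ clients with $m$ samples each replaces the error $m^{-1/d}$ by $(mn)^{-1/d}$ plus a nearly parametric term. A variant gives guarantees for every individual client.

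## 1 Introduction

Clients in a federated network often observe one population through different distortions. FedOT [1] models this by assuming that unknown maps carry all client distributions to a common one. It learns a classifier from a class $\mathcal F$ and client maps from a class $\Psi$. Misalignment is measured by dual potentials from a class $\Phi$ and penalized with weight $\lambda$.

Suppose that $n$ clients hold $m$ samples each, and let $v_{\mathcal F},v_\Psi,v_\Phi$ bound the entropy integrals of the classes. At fixed confidence and with normalized Lipschitz constants, the generalization theorem of FedOT [1, Theorem 3] bounds the error of the empirical min-max value by a multiple of

$$
\frac{v_{\mathcal F}+v_\Psi}{\sqrt{mn}}+\lambda\frac{(v_\Phi+v_\Psi)\sqrt{\log n}}{\sqrt m}+\frac1\lambda. \tag{1}
$$

This bound does not vanish for fixed $\lambda$. Its dependence on the potentials also does not improve when more clients join. The conclusion of [1] asks for information-theoretic lower bounds that would decide its tightness.

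We show that the minimax rate, whenever it is at most one, is

$$
\boxed{\;\rho_\kappa=\frac{v_{\mathcal F}}{\sqrt{mn}}+\frac{v_\Psi}{\sqrt m}+\lambda\min\left\{1,\ \frac{v_\Phi+v_\Psi}{\sqrt m},\ \frac{v_\Phi}{\sqrt{mn}}+\frac{\sqrt{\kappa v_\Psi}}{m^{1/4}}\right\}.\;} \tag{2}
$$

Here $\kappa$ bounds the condition number of the true maps. The value $\kappa=\infty$ is allowed and corresponds to the bare invertibility assumed in [1].

The last entry of the minimum comes from a new estimator. If the true maps were known, all $mn$ samples could be used to estimate each client's distribution. We form this estimate for every guess of the maps and select a guess on fresh data. The selection pays for the complexity of the maps but not for that of the potentials. Our contributions are:

- An estimator of the FedOT objective with uniform error $O(\rho_\kappa)$ (Theorem 2).
- Matching lower bounds for all learners, including the $m^{-1/4}$ term and its dependence on $\kappa$ (Theorem 3).
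- The exact worst-case rate $\rho_\infty$ of empirical FedOT, which improves (1) but can be much larger than $\rho_\kappa$ (Proposition 2).
- Pooled guarantees for unrestricted Wasserstein penalties and for the prediction risk of every client (Examples 1 and 2).

**Related Work on Multi-task and Federated Learning.** The first two terms of (2) follow the classical division between shared and task-specific complexity [2, 3], and we claim no novelty for that part of the upper bound. Related bounds for personalization appear in [5, 6]. Tasks linked by transformations were studied by Ben-David and Schuller [4]. Minimax results under closeness assumptions on the clients appear in [7, 8], and [9] shows that guarantees for individual tasks can be hard to obtain adaptively. The standard multi-task argument treats the potentials as task-specific, because each client has its own. Our upper bound shows that their cost can nevertheless be shared.

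**Related Work on Statistical Optimal Transport.** Niles-Weed and Rigollet [10] prove lower bounds for estimating a Wasserstein distance. Sampling rates for barycenters and multi-marginal costs have been obtained on the line [11], under support constraints [12] and under entropic regularization [13]. We instead exploit the low complexity of the maps relating the marginals. Our selection step is Yatracos's minimum-distance method [14, 15]. Building candidates from data and a short guess also underlies distribution compression schemes [16]. We further use McShane's extension formula [17] and the chi-square method for mixtures [18].

## 2 Multi-input Estimation Problems

We first study how to estimate $n$ distributions that are transports of one another. Throughout, $n\ge2$ and $m\ge3$, and $c,C$ are positive universal constants. We write $Pg=\int g\,dP$. Client $i$ has $m$ samples from a law $P_i$ on $\mathcal X\times\mathcal Y$, and all samples are independent. The class $\Psi$ consists of $L$-Lipschitz maps $\mathcal X\to\mathcal Z$, where $\mathcal X,\mathcal Z\subseteq\mathbb R^d$.

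**Assumption 1.** There are injective maps $\psi_i^*\in\Psi$ such that the law $Q$ of $(\psi_i^*(X),Y)$ under $P_i$ does not depend on $i$. For a given $\kappa\in[1,\infty]$, they satisfy

$$
\|\psi_i^*(x)-\psi_i^*(x')\|\ge (L/\kappa)\|x-x'\|\qquad\text{for all }x,x'\in\mathcal X.
$$

All function classes are totally bounded in the supremum norm. Approximate optimizers are chosen from fixed countable dense subsets, which ensures measurability. Let $H_{\mathcal G}(t)$ be the logarithm of the smallest size of a $t$-net contained in $\mathcal G$, and put

$$
V(\mathcal G)=\int_0^1\sqrt{H_{\mathcal G}(t)}\,dt,\qquad
\Gamma_N(\mathcal G)=\inf_{0\le\alpha\le1}\left\{\alpha+\frac{1+\int_\alpha^1\sqrt{H_{\mathcal G}(t)}\,dt}{\sqrt N}\right\}.
$$

Thus $\Gamma_N(\mathcal G)\le(1+V(\mathcal G))/\sqrt N$. For a functional $q:\mathcal G\to\mathbb R$, not necessarily linear, write $\|q\|_{\mathcal G}=\sup_{g\in\mathcal G}|q(g)|$.

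For the rest of this section let $\kappa<\infty$. Let $\mathcal G$ be a class of functions $\mathcal X\times\mathcal Y\to[-1,1]$ that are $\beta L$-Lipschitz in $x$. For $\theta,\theta'\in\Psi$, define

$$
(T_{\theta,\theta'}g)(x,y)=\min\Big\{1,\ \inf_{x'\in\mathcal X}\big[g(x',y)+\beta\kappa\|\theta(x')-\theta'(x)\|\big]\Big\}.
$$

This operator moves a test function from one client to another without inverting an estimated map.

**Proposition 1.** The function $T_{\theta,\theta'}g$ takes values in $[-1,1]$ and is $\beta\kappa L$-Lipschitz in $x$. The operator $T_{\theta,\theta'}$ is nonexpansive in the supremum norm. Under Assumption 1, if $\|\theta-\psi_i^*\|_\infty\le\varepsilon$ and $\|\theta'-\psi_k^*\|_\infty\le\varepsilon$, then

$$
|P_k(T_{\theta,\theta'}g)-P_ig|\le2\beta\kappa\varepsilon\qquad\text{for all }g\in\mathcal G.
$$

*Proof.* See Section 6.2.

Split each client's data into three blocks of size $b=\lfloor m/3\rfloor$, and let $\widehat P_k^{(1)}$ be the empirical law of client $k$'s first block. Fix a smallest $\varepsilon$-net $\Psi_\varepsilon$ of $\Psi$, allowing $\varepsilon=0$ when $\Psi$ is finite. Each guess $\theta\in\Psi_\varepsilon^n$ gives the estimates

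$$
q_i^\theta(g)=\frac1n\sum_{k=1}^n\widehat P_k^{(1)}(T_{\theta_i,\theta_k}g),\qquad i=1,\dots,n. \tag{3}
$$

The remaining blocks are used for selection.

**Theorem 1.** Under Assumption 1, there are estimators $\check P_i,\widetilde P_i:\mathcal G\to[-1,1]$ such that, for every $\delta\in(0,1)$, each of the following holds with probability at least $1-\delta$.

(a) On average over clients,

$$
\frac1n\sum_i\|\check P_i-P_i\|_{\mathcal G}\le C\left(\Gamma_{mn}(\mathcal G)+\sqrt{\frac{H_\Psi(\varepsilon)}m}+\beta\kappa\varepsilon+\sqrt{\frac{\log(2/\delta)}{mn}}\right).
$$

(b) For all clients simultaneously,

$$
\max_i\|\widetilde P_i-P_i\|_{\mathcal G}\le C\left(\Gamma_{mn}(\mathcal G)+\sqrt{\frac{H_\Psi(\varepsilon)+\log(2n/\delta)}m}+\beta\kappa^2\varepsilon\right).
$$

*Proof.* See Section 6.3.

In both bounds, the complexity of $\mathcal G$ is measured against the total sample size $mn$. The laws need no densities or common support, and $\Psi$ need not be a group.

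## 3 Pooled FedOT

### 3.1 Federated Learning Setting

Client $i$ predicts with $f\circ\psi_i$, where $f\in\mathcal F$ and $\psi_i\in\Psi$. We use the following normalized version of the conditions in [1, Theorem 3].

**Assumption 2.** The loss $\ell$ takes values in $[0,1]$ and is 1-Lipschitz in its first argument. The classifiers in $\mathcal F$ are 1-Lipschitz. The potentials in $\Phi$ are 1-Lipschitz functions $\mathcal Z\to[-1,1]$.

Other bounds and Lipschitz constants change only the constant $C$ in our upper bounds. We take the loss to be bounded pointwise, as the Rademacher argument in [1] requires. The numbers $v_{\mathcal F},v_\Psi,v_\Phi\ge3$ denote upper bounds on $V(\mathcal F),V(\Psi),V(\Phi)$.

### 3.2 Pooled FedOT as a Min-Max Problem

Let $\mathcal A=\{\phi\in\Phi^n:\sum_i\phi_i=0\}$, assumed nonempty. For $\psi\in\Psi^n$, define the risk and the transport penalty by

$$
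R(f,\psi)=\frac1n\sum_i\mathbb E_{P_i}\,\ell(f(\psi_i(X)),Y),\qquad
D(\psi)=\sup_{\phi\in\mathcal A}\frac1n\sum_iP_i(\phi_i\circ\psi_i).
$$

The population objective and its min-max value at $f$ are

$$
J(f,\psi)=R(f,\psi)+\lambda D(\psi),\qquad J_*(f)=\inf_\psi J(f,\psi).
$$

Hats denote the same quantities under the empirical laws. Empirical FedOT minimizes $\widehat J$, and (1) is a bound on $\sup_f|\widehat J_*(f)-J_*(f)|$.

*Pooled FedOT* minimizes

$$
\check J(f,\psi)=\widehat R(f,\psi)+\lambda\check D(\psi),\qquad
\check D(\psi)=\sup_{\phi\in\mathcal A}\frac1n\sum_i\check P_i(\phi_i\circ\psi_i). \tag{4}
$$

If the third entry of the minimum in (2) is strictly the smallest, we take $\check P_i$ from Theorem 1(a), with

$$
\mathcal G=\Phi\circ\Psi,\qquad\beta=1,\qquad\varepsilon=\big(v_\Psi/(\kappa\sqrt m)\big)^{1/2}.
$$

Otherwise we take $\check P_i$ to be the empirical law. We write $\check J_*(f)=\inf_\psi\check J(f,\psi)$.

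**Remark 1.** The upper bounds on the objective hold for every nonempty $\mathcal A\subseteq\Phi^n$. They therefore cover other transport costs whose transformed potentials are bounded and Lipschitz. They also require Assumption 1 only for the feature marginals, because $\Phi\circ\Psi$ ignores labels.

## 4 Generalization and Optimality Properties

### 4.1 Generalization Guarantees

**Theorem 2.** Under Assumptions 1 and 2, for every $\lambda\ge0$ and $\delta\in(0,1)$, with probability at least $1-\delta$,

$$
\sup_f|\check J_*(f)-J_*(f)|\le\sup_{f,\psi}|\check J(f,\psi)-J(f,\psi)|
\le C\left(\rho_\kappa+(1+\lambda)\sqrt{\frac{\log(2/\delta)}{mn}}\right).
$$

The expectations of both suprema are at most $C\rho_\kappa$. Any pair $(\check f,\check\psi)$ minimizing $\check J$ to within $\rho_\kappa$ satisfies $\mathbb E J(\check f,\check\psi)-\inf J\le C\rho_\kappa$.

*Proof.* See Section 6.4.

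More information about $\Psi$ allows a better choice of $\varepsilon$. In the next two examples, Assumptions 1 and 2 hold with $\kappa<\infty$, and

$$
H_\Psi(t)\le p\log(B/t)\qquad(0<t\le1)
$$

for some $p\ge1$ and $B\ge3$. Bounded families of affine maps on a bounded domain satisfy this condition. Both examples are proved in Section 6.7.

**Example 1 (unrestricted potentials).** Let $\mathcal Z$ be a ball of diameter one in $\mathbb R^d$, $d\ge3$, and let $\Phi$ contain all 1-Lipschitz functions $\mathcal Z\to[-1,1]$. The constraint defining $\mathcal A$ may be $\sum_i\phi_i=0$ or $\sum_i\phi_i\le0$. The latter is the constraint in the dual of the multi-marginal 1-Wasserstein cost [1, Example 1]. Here $V(\Phi)=\infty$, so (1) gives no information. With $\varepsilon=1/(\kappa\sqrt m)$, the pooled penalty satisfies

$$
\mathbb E\sup_\psi|\check D(\psi)-D(\psi)|\le C_d(mn)^{-1/d}+C\sqrt{\frac{p\log(B\kappa m)}m}.
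$$

The worst-case error of $\widehat D$ is at least $c_dm^{-1/d}$ for every $n$. The worst-case error of any estimator is at least $c_d(mn\log(mn))^{-1/d}$.

**Example 2 (every client benefits).** There are estimators $(\widetilde f_i,\widetilde\psi_i)\in\mathcal F\times\Psi$ such that, with probability at least $1-\delta$, every client $i$ satisfies

$$
\mathbb E_{P_i}\ell(\widetilde f_i(\widetilde\psi_i(X)),Y)-\inf_{f\in\mathcal F,\,\psi\in\Psi}\mathbb E_{P_i}\ell(f(\psi(X)),Y)
\le C\left(\frac{v_{\mathcal F}}{\sqrt{mn}}+\sqrt{\frac{p\log(B\kappa m)+\log(2n/\delta)}m}\right).
$$

Each client thus competes with its own best classifier and map. The usual bound for local training has $v_{\mathcal F}/\sqrt m$ in place of the first term.

### 4.2 Optimality Guarantees

**Theorem 3.** Fix $n\ge2$, $m\ge3$, $\lambda\ge0$, $\kappa\in[4,\infty]$ and $v_{\mathcal F},v_\Psi,v_\Phi\ge3$. For each statement below, there are domains, a loss and finite classes satisfying Assumption 2 and these entropy bounds for which it holds. The suprema are over laws satisfying Assumption 1.

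(a) Every possibly randomized learner with output $(\bar f,\bar\psi)\in\mathcal F\times\Psi^n$ has

$$
\sup_{P_1,\dots,P_n}\big(\mathbb E J(\bar f,\bar\psi)-\inf J\big)\ge c\min\{1,\rho_\kappa\}.
$$

(b) If $\log n\le v_\Psi^2/4$, every estimator $\bar J_*$ of the min-max value has

$$
\sup_{P_1,\dots,P_n}\mathbb E\sup_f|\bar J_*(f)-J_*(f)|\ge c\min\{1,\rho_\kappa\}.
$$

*Proof.* See Section 6.5.

Minimizing an estimate of $J$ gives excess objective at most twice its uniform error. Hence, when $\rho_\kappa\le1$, the minimax rates of learning and of uniformly estimating $J$ are both $\Theta(\rho_\kappa)$. Part (b) gives the same rate for the exact quantity in [1, Theorem 3], unless $n$ is exponentially large in $v_\Psi^2$.

**Remark 2.** Suppose that $4\le\kappa<\infty$ and that $V(\Psi)\le v_\Psi$ is strengthened to $\log|\Psi|\le v_\Psi^2$. The minimax rate then becomes (2) with its minimum replaced by $\min\{1,\ v_\Phi/\sqrt{mn}+v_\Psi/\sqrt m\}$. This follows from Theorem 1(a) with $\varepsilon=0$ and Cases 1–4 of Section 6.5.

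The next result shows that a new estimator is necessary.

**Proposition 2.** (a) Under Assumption 2 alone, the conclusions of Theorem 2 hold for $\widehat J$, with $\rho_\infty$ in place of $\rho_\kappa$.

(b) For all $n\ge2$, $m\ge3$, $\lambda>0$ and $v_\Phi\ge3$, there is an instance with identical clients, one classifier $f$, two isometric maps, $V(\Phi)\le v_\Phi$ and $J_*(f)=0$, on which every minimizer $\widehat\psi$ of $\widehat J$ satisfies

$$
\mathbb E\widehat J_*(f)\ge\mathbb E R(f,\widehat\psi)\ge c\min\{1,\ \lambda,\ \lambda v_\Phi/\sqrt m\}.
$$

*Proof.* See Section 6.6.

Part (a) already improves (1). For $\lambda\ge1$, the term $v_\Psi/\sqrt m$ is absorbed by the middle term of (1). For $\lambda<1$, the entire deviation of the risk is at most $1<1/\lambda$.

Together with Theorem 3, Proposition 2 shows that empirical FedOT has worst-case excess objective $\Theta(\rho_\infty)$ for every $\kappa\ge4$, provided $\rho_\infty\le1$. For a concrete separation, take $\lambda=1$, $n=m$ and $v_\Phi=\sqrt m$, with the other parameters fixed and finite. Empirical FedOT then has constant excess prediction risk in the worst case, whereas $\rho_\kappa=\Theta(m^{-1/4})$.

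## 5 Conclusion

The generalization bound of [1] is not tight, and (2) is the optimal rate in its complexity measures. Empirical FedOT is minimax optimal when invertibility is not quantified. With well-conditioned maps and rich potentials, pooling does strictly better.

These results are statistical. Although (3) is an average of quantities computed locally, our estimator searches over $|\Psi_\varepsilon|^n$ guesses, and we do not give an efficient implementation. Theorem 3 is a worst-case statement over classes and uses high-dimensional domains. The rate for estimating only $J_*$ when $\log n>v_\Psi^2/4$ remains open.

## 6 Appendix

### 6.1 Useful lemmas

The first lemma is the standard combination of symmetrization, the truncated Dudley bound and McDiarmid's inequality [19, Chapters 2, 4 and 5]. None of these steps requires identical distributions.

**Lemma 1.** Let $Z_1,\dots,Z_N$ be independent. Let $\mathcal H$ be a class of $N$-tuples of $[-1,1]$-valued functions, with metric $\max_l\|h_l-h_l'\|_\infty$. Then

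$$
\Delta=\sup_{h\in\mathcal H}\Big|\frac1N\sum_l\big(h_l(Z_l)-\mathbb Eh_l(Z_l)\big)\Big|
$$

satisfies $\mathbb E\Delta\le C\Gamma_N(\mathcal H)$. With probability at least $1-\delta$, it satisfies $\Delta\le\mathbb E\Delta+\sqrt{2\log(1/\delta)/N}$.

The second lemma is minimum-distance selection [14, 15] for tuples. Write $d_{\mathcal G}(q,q')=\frac1n\sum_i\|q_i-q_i'\|_{\mathcal G}$ and $P=(P_1,\dots,P_n)$. Here $n=1$ is allowed.

**Lemma 2.** Let $\mathcal C$ be a fixed finite set of $n$-tuples of functionals $\mathcal G\to[-1,1]$. From $b$ samples per client, one can select $\check q\in\mathcal C$ such that, with probability at least $1-\delta$,

$$
d_{\mathcal G}(\check q,P)\le3\min_{q\in\mathcal C}d_{\mathcal G}(q,P)+C\sqrt{\frac{\log(2|\mathcal C|/\delta)}{nb}}.
$$

*Proof.* Put $\eta=(nb)^{-1/2}$. For each pair $q,q'\in\mathcal C$, choose functions $g_i\in\mathcal G$ and signs $s_i$ with

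$$
\frac1n\sum_is_i(q_i-q_i')(g_i)\ge d_{\mathcal G}(q,q')-\eta.
$$

For any tuple $z$ of functionals, let $\|z\|_*$ be the maximum of $|\frac1n\sum_is_iz_i(g_i)|$ over these at most $|\mathcal C|^2$ tests. This is a seminorm, and $\|z\|_*\le d_{\mathcal G}(z,0)$.

Let $\check q$ minimize $\|q-\widehat P\|_*$ over $\mathcal C$, where $\widehat P$ is the tuple of empirical laws. For every $q\in\mathcal C$,

$$
d_{\mathcal G}(\check q,q)\le\|\check q-q\|_*+\eta\le2\|q-\widehat P\|_*+\eta\le2d_{\mathcal G}(q,P)+2\|P-\widehat P\|_*+\eta.
$$

Each test averages $nb$ independent variables in $[-1,1]$. By Hoeffding's inequality and a union bound, $\|P-\widehat P\|_*\le\sqrt{2\log(2|\mathcal C|^2/\delta)/(nb)}$ with probability at least $1-\delta$. The triangle inequality completes the proof. ∎

### 6.2 Proof of Proposition 1

Set

$$
h(z,y)=\min\Big\{1,\ \inf_{x'}\big[g(x',y)+\beta\kappa\|\theta(x')-z\|\big]\Big\}.
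$$

This function takes values in $[-1,1]$, is $\beta\kappa$-Lipschitz in $z$, and depends nonexpansively on $g$. Since $T_{\theta,\theta'}g(x,y)=h(\theta'(x),y)$, the first claims follow.

Taking $x'=x$ gives $h(\psi_i^*(x),y)\le g(x,y)+\beta\kappa\varepsilon$. Conversely, for every $x'$, Assumption 1 gives

$$
\begin{aligned}
g(x',y)+\beta\kappa\|\theta(x')-\psi_i^*(x)\|
&\ge g(x,y)-\beta L\|x-x'\|+\beta\kappa\big(\|\psi_i^*(x')-\psi_i^*(x)\|-\varepsilon\big)\\
&\ge g(x,y)-\beta\kappa\varepsilon.
\end{aligned}
$$

Truncation at one preserves this lower bound. Hence $|Qh-P_ig|\le\beta\kappa\varepsilon$. The Lipschitz property of $h$ gives $|P_k(T_{\theta,\theta'}g)-Qh|\le\beta\kappa\varepsilon$. Adding the two bounds proves the claim. ∎

### 6.3 Proof of Theorem 1

(a) Choose $\theta_i^*\in\Psi_\varepsilon$ within $\varepsilon$ of $\psi_i^*$. This choice does not depend on the data. By (3) and Proposition 1,

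$$
\|q_i^{\theta^*}-P_i\|_{\mathcal G}\le2\beta\kappa\varepsilon+\Delta_i,\qquad
\Delta_i=\|q_i^{\theta^*}-\mathbb Eq_i^{\theta^*}\|_{\mathcal G}.
$$

For fixed $i$, the class of tuples $(T_{\theta_i^*,\theta_k^*}g)_{k\le n}$ is a nonexpansive image of $\mathcal G$. Lemma 1 and $b\ge m/5$ give $\mathbb E\Delta_i\le C\Gamma_{mn}(\mathcal G)$.

Changing one sample changes $\frac1n\sum_i\Delta_i$ by at most $2/(nb)$. By McDiarmid's inequality, with probability at least $1-\delta/2$,

$$
d_{\mathcal G}(q^{\theta^*},P)\le2\beta\kappa\varepsilon+C\Gamma_{mn}(\mathcal G)+C\sqrt{\frac{\log(2/\delta)}{mn}}.
$$

Condition on the first blocks. Apply Lemma 2 on the second blocks to $\mathcal C=\{q^\theta:\theta\in\Psi_\varepsilon^n\}$, with failure probability $\delta/2$, and call the output $\check P$. Since $\log|\mathcal C|\le nH_\Psi(\varepsilon)$, part (a) follows.

(b) Let $\mathcal G'=\{T_{\theta,\theta'}g:g\in\mathcal G,\ \theta,\theta'\in\Psi_\varepsilon\}$. By Proposition 1, this class is $\beta\kappa L$-Lipschitz and satisfies $H_{\mathcal G'}(t)\le H_{\mathcal G}(t)+2H_\Psi(\varepsilon)$.

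Apply (a) to $\mathcal G'$, with $\beta\kappa$ in place of $\beta$, and call the estimates $\check P_k'$. They use only the first two blocks. With probability at least $1-\delta/2$, their average error is at most

$$
e=C\left(\Gamma_{mn}(\mathcal G)+\sqrt{\frac{H_\Psi(\varepsilon)}m}+\beta\kappa^2\varepsilon+\sqrt{\frac{\log(2/\delta)}{mn}}\right).
$$

On this event, some index $k_0$ has $\|\check P_{k_0}'-P_{k_0}\|_{\mathcal G'}\le e$.

Form the list of at most $n|\Psi_\varepsilon|^2$ functionals

$$
g\longmapsto\check P_k'(T_{\theta,\theta'}g),\qquad k\le n,\quad\theta,\theta'\in\Psi_\varepsilon,
$$

where $T$ is the operator defining $\mathcal G'$. For every $i$, the member indexed by $(k_0,\theta_i^*,\theta_{k_0}^*)$ is within $e+2\beta\kappa\varepsilon$ of $P_i$, by Proposition 1. Each client applies Lemma 2 to this list on its own third block, with failure probability $\delta/(2n)$. A union bound proves (b). ∎

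### 6.4 Proof of Theorem 2

By Assumption 2, the class of tuples defining $R$ has entropy at most $H_{\mathcal F}(t/2)+nH_\Psi(t/2)$ at scale $t$. The class defining $D$ has entropy at most $nH_\Phi(t/2)+nH_\Psi(t/2)$. Put $\zeta=\sqrt{\log(2/\delta)/(mn)}$. By Lemma 1, each of the bounds

$$
\sup|\widehat R-R|\le C\left(\frac{v_{\mathcal F}}{\sqrt{mn}}+\frac{v_\Psi}{\sqrt m}+\zeta\right),\qquad
\sup|\widehat D-D|\le C\left(\frac{v_\Phi+v_\Psi}{\sqrt m}+\zeta\right) \tag{5}
$$

holds with probability at least $1-\delta/2$. Also $\sup|\widehat D-D|\le2$. This proves the uniform bound when (4) uses the empirical laws.

Otherwise, the third entry of the minimum in (2) is below one. Put $x=v_\Psi/\sqrt m$. Then $\kappa x\le1$, so $\varepsilon=\sqrt{x/\kappa}\le1$ and $x\le\sqrt{\kappa x}$. Monotonicity of entropy gives $\varepsilon\sqrt{H_\Psi(\varepsilon)}\le v_\Psi$, and hence

$$
\sqrt{H_\Psi(\varepsilon)/m}+\kappa\varepsilon\le x/\varepsilon+\kappa\varepsilon=2\sqrt{\kappa x}.
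$$

The class $\mathcal G=\Phi\circ\Psi$ has $V(\mathcal G)\le2(v_\Phi+v_\Psi)$. By Theorem 1(a), with probability at least $1-\delta/2$,

$$
\sup_\psi|\check D-D|\le d_{\mathcal G}(\check P,P)\le C\left(\frac{v_\Phi}{\sqrt{mn}}+\frac{\sqrt{\kappa v_\Psi}}{m^{1/4}}+\zeta\right).
$$

Combining this with the first bound in (5) proves the uniform bound.

Taking an infimum over $\psi$ cannot increase a uniform error. The expectation bounds follow by integrating the tails of the risk and penalty errors separately, and using that the latter is at most two. Finally, the excess objective of an approximate minimizer is at most its optimization error plus $2\sup|\check J-J|$. ∎

### 6.5 Proof of Theorem 3

We may assume $\kappa<\infty$, since $\rho_\kappa=\rho_\infty$ for all large $\kappa$. Put

$$
x_1=\frac{v_{\mathcal F}}{\sqrt{mn}},\quad x_2=x_3=\frac{v_\Psi}{\sqrt m},\quad x_4=\frac{v_\Phi}{\sqrt{mn}},\quad
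x_5=\min\left\{\frac{v_\Phi}{\sqrt m},\frac{\sqrt{\kappa v_\Psi}}{m^{1/4}}\right\}.
$$

Then $\rho_\kappa\le x_1+x_2+\sum_{t=3}^5\lambda\min\{1,x_t\}$. It suffices to prove a lower bound of the order of the largest of these five summands, truncated at one. We break ties in favor of the earliest summand and treat summand $t$ in Case $t$.

Let $N=mn$ in Cases 1 and 4, and let $N=m$ otherwise. In Case $t$, set

$$
r=\lfloor Nx_t^2\rfloor\ge9,\qquad K=2^r,\qquad a=\tfrac14\min\{1,\sqrt{r/N}\}\ge c\min\{1,x_t\}.
$$

Any class with at most $2K+5$ members has entropy integral at most $\sqrt r$. In Cases 2, 3 and 5 we have $r\ge\lfloor v_\Psi^2\rfloor$; in Case 5 this follows from $x_5>x_3$. In these three cases, the hypothesis of (b) therefore gives $n\le2^{r/2}$.

We always take $L=2$, $Y=0$, $\ell(z,y)=|z-y|$ and $[0,1]$-valued classifiers. The loss then equals the classifier's value.

**The basic distributions.** Let $\mathcal U=\{0,1\}^r\times[-1,1]$, embedded in $\mathbb R^{K+1}$ by $(j,s)\mapsto(\sqrt2e_j,s)$. Let $\nu$ be its uniform law. For $w\in\{0,1\}^r$ and $\sigma\in\{\pm1\}$, define

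$$
g_w(j,s)=(-1)^{\langle w,j\rangle}s,\qquad\nu_{\sigma,w}=(1+\sigma ag_w)\nu.
$$

The functions $g_w$ are 1-Lipschitz. Extend them to 1-Lipschitz, $[-1,1]$-valued functions on the ambient space [17]. Orthogonality of characters gives

$$
\nu g_w=0,\qquad\nu(g_wg_{w'})=\tfrac13\mathbf 1\{w=w'\},\qquad\nu_{\sigma,w}g_{w'}=\tfrac{\sigma a}3\mathbf 1\{w=w'\}. \tag{6}
$$

We use two families of bijections of $\mathcal U$:

$$
S_{\sigma,w}(j,s)=(j,\sigma g_w(j,s)),\qquad
M_w(j,s)=\Big(j,\ s+\tfrac a2(-1)^{\langle w,j\rangle}(s^2-1)\Big).
$$

The map $S_{\sigma,w}$ preserves $\nu$ and sends $\nu_{\sigma,w}$ to $\nu_{+,0}$. The map $M_w$ has derivative $1+ag_w$ in $s$, so it sends $\nu_{+,w}$ to $\nu$. It moves each point by at most $a/2$.

All these maps and their inverses are 2-Lipschitz. For points with the same $j$, this follows from the derivatives. For points with different $j$, all distances lie in $[2,\sqrt8]$.

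**Testing bounds.** Let $\Pi=K^{-1}\sum_w\nu_{+,w}^{\otimes N}$. By (6) and $Na^2\le r/16$,

$$
\chi^2(\Pi\,\|\,\nu^{\otimes N})=\frac{(1+a^2/3)^N-1}K\le\frac r{48}e^{r/48}2^{-r}\le\frac{2^{-r/2}}{40}.
$$

Tensorization gives, for $1\le k\le2^{r/2}$,

$$
\mathrm{TV}(\Pi^{\otimes k},\nu^{\otimes Nk})\le\tfrac12\sqrt{e^{1/40}-1}\le\tfrac1{12}. \tag{7}
$$

This bound is unchanged if we reverse $s$ in specified observations or append independent data with a fixed law. We use two consequences.

- **Signs.** Suppose that $\sigma$ is a uniform sign and that both conditional data laws are within $1/12$ of a common law in total variation. Then every guess of $\sigma$ fails with probability at least $5/12$.
- **Values.** Suppose that two priors have data laws within $1/12$ in total variation, with $\inf J\le t$ throughout one and $\inf J\ge t+\Delta$ throughout the other. Then every estimate $z$ of $\inf J$ has worst-case expected error at least $\Delta/3$. To see this, integrate $(z-t)_++(t+\Delta-z)_+\ge\Delta$ against the minimum of the two data laws. The same bound holds for uniform estimation of $J_*$, by taking $z=\inf_f\bar J_*(f)$.

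Below, all hidden indices $w,w_i$ and signs $\sigma,\sigma_i$ are independent and uniform. In each case, (7) verifies the hypotheses of these two bounds.

**Case 1.** Take $\mathcal X=\mathcal U$, $\Psi=\{\mathrm{id}\}$, $\Phi=\{0\}$ and $\mathcal F=\{(1-\sigma g_w)/2\}_{\sigma,w}$. Give all clients the law $\nu_{\sigma,w}$. By (6), the optimal risk is $1/2-a/6$, while a classifier with the wrong sign has risk at least $1/2$. The sign bound proves (a).

For (b), compare the common law $\nu_{+,w}$ with the common law $\nu$. The optimal values differ by $a/6$.

**Case 2.** Take $\mathcal X=\mathcal U$, $\Psi=\{S_{\sigma,w}\}_{\sigma,w}$, $\Phi=\{0\}$ and $\mathcal F=\{(1-g_0)/2\}$. Client $i$ has law $\nu_{\sigma_i,w_i}$, and the maps $S_{\sigma_i,w_i}$ align the clients. Each map chosen with the wrong sign adds at least $a/(6n)$ to the excess objective. Applying the sign bound to each client proves (a).

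For (b), compare the laws $\nu_{+,w_i}$ with the common law $\nu$. The optimal values again differ by $a/6$.

**A construction for Cases 3–5.** Add a first coordinate $t'\in\{0,1\}$ to the input, equal to the parity of the client's index. We describe each client by the law of the remaining coordinates $u$. A map $U$ of those coordinates, a parity $t$ and a flag $h\in\{0,1\}$ define the map

$$
\psi(t',u)=(t'-t+2h,\ U(u)).
$$

Call it a *free* map for parity $t$ if $h=0$, and a *costly* map for parity $t$ if $h=1$. The class $\Psi$ consists of all the maps listed in each case.

The only classifier is $f(z)=\min\{1,|z_1|\}$. A client has loss zero when it uses a free map for its own parity, and loss one otherwise. The potentials ignore $z_1$. If all clients use maps for their own parity with the same flag, their first output coordinates agree.

In each case $\Phi=-\Phi$ and $0\in\Phi$. Pair the clients as $(2l-1,2l)$. We may assign opposite potentials within each pair and zero to an unpaired client. Therefore

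$$
D(\psi)\ge\frac1n\sum_{l\le n/2}d_l,\qquad
d_l=\sup_{\phi\in\Phi}\big|P_{2l-1}(\phi\circ\psi_{2l-1})-P_{2l}(\phi\circ\psi_{2l})\big|. \tag{8}
$$

Call a pair *bad* if one of its members has loss one or if $d_l\ge a/3$. Each bad pair contributes at least $\min\{1,\lambda a/3\}/n$ to the resulting lower bound on $J$, and there are at least $n/3$ pairs.

For (a), it now suffices to show that $\inf J=0$ and that a wrong guess of a sign makes the corresponding pair bad. The guess is read from the chosen free map. It is arbitrary if the client has loss one. For (b), it suffices to compare instances with $\inf J=0$ against instances in which every pair is bad for every $\psi$.

**Case 3.** Take $\Phi=\{0,\pm g_0\}$ and the following laws and maps.

| Clients | Law | Free maps | Costly maps |
|---|---|---|---|
| odd | $\nu_{\sigma_i,w_i}$ | all $S_{\sigma,w}$ | $\mathrm{id}$ |
| even | $\nu_{+,0}$ | $\mathrm{id}$ | $M_0$ |

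There are $2K+3$ maps. The correct free maps align all clients, so $\inf J=0$. An odd client using a free map with the wrong sign has $g_0$-mean at most zero. Its partner has $g_0$-mean $a/3$ under its free map. The pair is therefore bad, which proves (a).

For (b), compare the odd laws $\nu_{+,w_i}$ with the odd laws $\nu$. In the latter instance, the costly maps verify Assumption 1. Every free map gives an odd client $g_0$-mean zero, so every pair is bad.

**Case 4.** Take $\Phi=\{0\}\cup\{\pm g_w\}_w$. Odd clients have law $\nu_{+,w}$ and the free map $\mathrm{id}$. Even clients have law $\nu_{\sigma,w}$ and the free maps $S_{+,0},S_{-,0}$. The same $(\sigma,w)$ is used throughout the network. The correct free maps align the clients, so $\inf J=0$. A wrong sign gives $d_l=2a/3$ when both members have loss zero. This proves (a).

For (b), delete the even free map $S_{+,0}$ and add a costly identity for each parity. Compare the common law $\nu$ with the common law $\nu_{+,w}$. The costly maps verify Assumption 1 in both. The first has value zero, and in the second every pair is bad.

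**Case 5.** Let $u\in\mathcal U\times\mathcal U$, and let $\Phi=\{0\}\cup\{\pm g_w\}_w$ act on the first factor. Even clients have law $\nu\otimes\nu$. An odd client has law $\nu_{+,w_i}\otimes\nu$ if $\sigma_i=+1$, and $\nu\otimes\nu_{+,w_i}$ otherwise. With $\gamma=4/\kappa\le1$, use the following maps.

| Clients | Free maps | Costly maps |
|---|---|---|
| odd | $\mathrm{id}$, exchange of factors | $\gamma\,\mathrm{id}$, all $\gamma(M_w\times\mathrm{id})$, all $\gamma(\mathrm{id}\times M_w)$ |
| even | $\mathrm{id}$ | $\gamma\,\mathrm{id}$ |

Suitable costly maps send every client to the image of $\nu\otimes\nu$ under scaling by $\gamma$. Their lower Lipschitz constants are at least $\gamma/2=L/\kappa$. Hence Assumption 1 holds.

There are $2K+5$ maps. All odd costly maps are within $\gamma a/2$ of the odd costly map $\gamma\,\mathrm{id}$, so five maps cover $\Psi$ at that scale. Since $r\le\kappa v_\Psi\sqrt m$,

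$$
V(\Psi)\le\sqrt{\log5}+\frac{\gamma a}2\sqrt r\le\sqrt{\log5}+\frac r{2\kappa\sqrt m}\le v_\Psi.
$$

Also $V(\Phi)\le\sqrt r\le v_\Phi$.

If every client uses the free map that puts a uniform factor first, all losses and all means of potentials vanish. Thus $\inf J=0$. The other free choice for an odd client makes its pair bad, by (6). This proves (a).

For (b), delete the exchange map, which preserves the entropy bound above. Compare the odd laws $\nu\otimes\nu$ with the odd laws $\nu_{+,w_i}\otimes\nu$. The first instance has value zero, and in the others every pair is bad. ∎

### 6.6 Proof of Proposition 2

Part (a) follows from (5) and $\sup|\widehat D-D|\le2$. Neither used Assumption 1.

For (b), let $q=\min\{\lfloor v_\Phi^2\rfloor,m\}$. Give all clients the uniform law on $\mathcal X=\{\pm\sqrt2e_j:j\le q\}\subset\mathbb R^{q+1}$, with the labels and loss of Section 6.5. Let $\Psi=\{\mathrm{id},\tau\}$, where $\tau(x)=x+2e_{q+1}$.

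For $v\in\{\pm1\}^q\cup\{0\}$, put $\phi_v(\pm\sqrt2e_j)=\pm v_j$, and put $\phi_v=0$ on $\tau(\mathcal X)$. These potentials are 1-Lipschitz, and $V(\Phi)\le\sqrt q$. The classifier equals zero on $\mathcal X$ and $\Delta$ on $\tau(\mathcal X)$, where

$$
z=\sqrt{q/(8m)},\qquad\Delta=\min\{1,\lambda z/96\}.
$$

Using the identity everywhere gives $J_*(f)=0$.

Let $\pi_i\in\mathbb R^q$ be client $i$'s vector of signed empirical frequencies, and put $W_l=\|\pi_{2l-1}-\pi_{2l}\|_1$. Each coordinate $Z$ of $m(\pi_{2l-1}-\pi_{2l})$ is a sum of independent symmetric $\{0,\pm1\}$-valued variables. Its variance is $s=2m/q\ge2$, and $\mathbb EZ^4\le3s^2+s\le4s^2$. Hölder's inequality gives $\mathbb E|Z|\ge\sqrt s/2$. Consequently,

$$
\mathbb EW_l\ge\frac{q\sqrt s}{2m}=2z,\qquad\mathbb EW_l^2\le\frac{q^2s}{m^2}=16z^2.
$$

By the Paley–Zygmund inequality, $\mathbb P(W_l\ge z)\ge1/16$. The expected number of pairs with $W_l\ge z$ is thus at least $n/48$.

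Using $\tau$ everywhere gives empirical objective $\Delta$, so every empirical minimizer has $\lambda\widehat D\le\Delta$. By the empirical version of (8), at most $n\Delta/(\lambda z)\le n/96$ pairs with $W_l\ge z$ can have both members use the identity. The expected number of clients using $\tau$ is therefore at least $n/96$. Hence $\mathbb ER(f,\widehat\psi)\ge\Delta/96$. Finally, $\widehat R=R$ and $\widehat D\ge0$, so $\widehat J_*(f)\ge R(f,\widehat\psi)$. ∎

### 6.7 Proofs for Examples 1 and 2

The entropy assumption gives $V(\Psi)\le C\sqrt{p\log B}$.

**Example 1.** The classical entropy bound for Lipschitz functions is $H_\Phi(t)\le C_dt^{-d}$ [19, Chapter 5]. Taking $\alpha=(mn)^{-1/d}$ gives

$$
\Gamma_{mn}(\Phi\circ\Psi)\le C_d(mn)^{-1/d}+C\sqrt{p\log B/(mn)}.
$$

Theorem 1(a) now proves the upper bound.

For the empirical penalty, take $\Psi=\{\mathrm{id}\}$ and give all clients the uniform law $\mu$ on $\mathcal Z$. Then $D=0$. By (8), Kantorovich duality and Jensen's inequality, $\mathbb E\widehat D\ge\frac13\mathbb EW_1(\widehat\mu,\mu)$, where $\widehat\mu$ has $m$ atoms. Balls of radius $\frac12(2m)^{-1/d}$ around these atoms cover at most half of $\mu$. Hence $\mathbb E\widehat D\ge c_dm^{-1/d}$.

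For arbitrary estimators, we use [10, Theorem 3]. It states that, for $d\ge3$, estimating $W_1(\mu,\mu')$ from $N$ samples of each of two laws on $[0,1]^d$ has minimax expected error at least $c_d(N\log N)^{-1/d}$.

Center $\mathcal X=\mathcal Z$ at zero, put $S(x)=-x$, and take $\Psi=\{\mathrm{id},S\}$. Rescale $\mu,\mu'$ to a fixed cube $E\subset\mathcal Z$ with $\operatorname{dist}(E,-E)\ge\operatorname{diam}E$. Give all clients the law $Q=(\mu+S_\#\mu')/2$. Then

$$
W_1(Q,S_\#Q)=W_1(\mu,\mu').
$$

The inequality "$\le$" follows from convexity. For "$\ge$", take an optimal potential on $E$, center it so that its absolute value is at most $\operatorname{diam}(E)/2$, and extend it to $-E$ as an odd function. The extension is 1-Lipschitz and attains the claimed value.

Let $\psi$ assign $S$ to $k=\lfloor n/2\rfloor$ clients and the identity to the others. Then $D(\psi)=(k/n)W_1(Q,S_\#Q)$. Pairing gives the lower bound, and $Q\sum_i\phi_i\le0$ gives the upper bound. The network's data can be simulated from $mn$ samples of each of $\mu,\mu'$, so the cited theorem applies with $N=mn$.

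**Example 2.** Apply Theorem 1(b) with $\beta=1$ and $\varepsilon=1/(\kappa^2\sqrt m)$ to

$$
\mathcal G=\{(x,y)\mapsto\ell(f(\psi(x)),y):f\in\mathcal F,\ \psi\in\Psi\}.
$$

This class has $V(\mathcal G)\le2(v_{\mathcal F}+V(\Psi))$. Let client $i$ minimize $\widetilde P_i$ over $\mathcal G$ to within $m^{-1/2}$. Its excess risk is at most $2\|\widetilde P_i-P_i\|_{\mathcal G}+m^{-1/2}$, which gives the stated bound. ∎
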